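# A Short Proof of the Data-Time Tradeoff for Coresets

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does a coreset reach a prescribed $k$-means risk sooner than a uniform subsample? Lucic, Ohannessian, Karbasi and Krause gave four conditions under which it does. We prove their theorem by writing down the coreset size and the truncation size and checking two inequalities. The argument inverts no function, needs no continuity, respects integer sizes, and gives an explicit speedup.

We keep two conventions of the original proof: the solver's running time is convex, and the coreset's risk is computed from a product formula. We show that the theorem is false without the first. We remove the second in the cases where the original argument justifies it, and for every super-quadratic solver.

## 1 INTRODUCTION

When a solver is slow and reading data is cheap, it can pay to read more points and hand fewer of them to the solver. Lucic et al. [2015, Theorem 1] made this precise for $k$-means. Their theorem says that, for small target risks and enough data, a well-tuned coreset procedure is strictly faster than a well-tuned uniform subsampler.

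**Related Work.** Trading optimization accuracy against sample size is a theme of Bottou and Bousquet [2008] and Chandrasekaran and Jordan [2013]. The coreset version is surveyed by Bachem et al. [2017], and Bachem et al. [2018] construct small summaries for statistical $k$-means.

The only proof of the theorem that we know is the original one. It reserves a share of the running time, inverts the solver's time to obtain a coreset size, and inverts the estimation error to obtain a truncation size. A chain of estimates then shows that this implicit truncation size is affordable. We keep its plan of exhibiting one good pair of sizes, and our coreset size appears there as an intermediate bound.

**Our Contributions.** We observe that there is no need to solve for the truncation size. If the subsampler uses $x$ points and time $t(x)$, then *any* size $m$ with $x\ll m\ll t(x)$ makes both the estimation error and the cost of reading the data negligible. This gives a proof of the theorem that uses no auxiliary result (Section 5.1).

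The rest of the analysis examines the two conventions of the original proof. Section 5.2 derives the risk formula in a few lines and treats the exact expected risk. Section 5.3 shows that convexity cannot simply be dropped.

## 2 THE STATISTICAL $k$-MEANS PROBLEM

Let $X,X_1,X_2,\dots$ be i.i.d. with a law $\mathbf P$ carried by the closed ball of radius $B$ about the origin of $\mathbb R^d$. Let $\mathscr C$ consist of the nonempty sets of at most $k$ points of this ball. The *risk* and *empirical risk* of $c\in\mathscr C$ are

$$R(c)=\mathbf E\min_{u\in c}\|X-u\|^2,\qquad R_m(c)=\frac1m\sum_{i=1}^m\min_{u\in c}\|X_i-u\|^2 .$$

Their minimizers are denoted $c^\star$ and $\hat c_m$. Like Lucic et al., we take $c^\star$ to be unique and $R(c^\star)>0$. The *modeling error* and the *estimation error* are

$$\xi=R(c^\star),\qquad f(m)=\mathbf E[R(\hat c_m)]-\xi .$$

## 3 DATA SUMMARIZATION

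Both procedures receive $n$ points and truncate them, at no cost, to the first $m\le n$. Both call a solver that takes time $t(s)$ on $s$ points.

**Uniform Subsampling** The solver is run on the $m$ retained points. This takes time $t(m)$ and gives expected risk $\xi+f(m)$.

**Strategic Sampling** The $m$ points are replaced by $s\le m$ weighted representatives, from which the solver computes centers $\tilde c\in\mathscr C$. The running time is

$$t_{\sf core}(m,s)=t(s)+t^{\sf init}(m)+t^{\sf samp}(s),$$

where the last two terms pay for initialization and sampling. The expected risk is $R_{\sf core}(m,s)=\mathbf E[R(\tilde c)]$.

**Definition 1.** *The construction has approximation factor $\eta(\cdot)\ge0$ if $R_m(\tilde c)\le(1+\eta(s))R_m(\hat c_m)$.*

As in the original, $t,t^{\sf init},t^{\sf samp},f$ and $\eta$ are regarded as nonnegative functions on $[1,\infty)$, with $f>0$. The sizes used by a procedure are integers.

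## 4 DATA-TIME TRADEOFF

Fix a target risk $\varepsilon>\xi$. A risk is "small" when it is close to $\xi$. The optimal running time $t^\star_{\sf proc}(n,\varepsilon)$ of a procedure is its least running time over all sizes with $m\le n$ and expected risk at most $\varepsilon$.

When $t$ is increasing, the subsampler does best with the fewest points that meet the target:

$$x=\min\{j\in\mathbb N:\ \xi+f(j)\le\varepsilon\},\qquad t^\star_{\sf subs}(n,\varepsilon)=t(x)\quad\text{for } n\ge x. \tag{1}$$

**Conventions** The proof of Lucic et al. fixes the meaning of their theorem in two ways, and we adopt both.

First, their statement asks that $t$ have a convex super-linear lower bound, and their proof identifies $t$ with that bound. We accordingly take $t$ to be convex.

Second, their proof evaluates the risk of the coreset procedure as

$$\bar R(m,s)=(\xi+f(m))(1+2\eta(s)). \tag{2}$$

We write $\bar t^{\,\star}_{\sf core}$ for the optimal running time under the constraint $\bar R\le\varepsilon$, and keep $t^\star_{\sf core}$ for the constraint $R_{\sf core}\le\varepsilon$.

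## 5 ANALYSIS

In words, we prove the following.

**Main Result** (Existence of Tradeoffs)**.** *Suppose that a coreset is more accurate than a sample $1+b$ times its size, that summarizing is cheap, that the estimation error decays quickly, and that the solver is slow. Then, for small risks and enough data, the coreset procedure is faster by a factor of almost $1+b$ or more.*

### 5.1 Sufficient Conditions for Tradeoffs

**Theorem 1.** *Let $t,t^{\sf init},t^{\sf samp}$ be increasing and $f,\eta$ decreasing, not necessarily strictly. Suppose that, as $y\to\infty$:*

*(a) $t^{\sf init}$ is linear and $t^{\sf samp}(y)=o(t(y))$;*

*(b) for some $a,b>0$, eventually $2\eta(y)\le(1/\xi-a)\,f((1+b)y)$;*

*(c) $f(yL(y))/f(y)\to0$ whenever $L(y)\to\infty$;*

*(d) $t$ is convex and $t(y)/y\to\infty$.*

*Fix $\rho$ with $1/(1+b)<\rho<1$. Then there is $\varepsilon_0>\xi$ such that every $\varepsilon\in(\xi,\varepsilon_0]$ has an $n_0$ with*

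$$\bar t^{\,\star}_{\sf core}(n,\varepsilon)\le\rho\,t^\star_{\sf subs}(n,\varepsilon)<t^\star_{\sf subs}(n,\varepsilon)\qquad\text{for all }n\ge n_0 .$$

*Proof.* The function $f$ is positive, and by (c) it decreases to $0$. So the threshold $x$ in (1) exists and tends to infinity as $\varepsilon\downarrow\xi$. Take

$$s=\Big\lceil\frac{x}{1+b}\Big\rceil,\qquad m=\Big\lceil\sqrt{x\,t(x)}\,\Big\rceil .$$

By (d), $m/x\to\infty$ and $m=o(t(x))$. In particular, $s\le x\le m$ for large $x$.

*Risk.* Condition (b), which forces $1-a\xi\ge0$, gives for large $x$

$$2\xi\eta(s)\le(1-a\xi)f((1+b)s)\le(1-a\xi)f(x). \tag{3}$$

Condition (c) gives $f(m)=o(f(x))$. Since $\eta(s)\le\eta(1)$,

$$\bar R(m,s)-\xi=2\xi\eta(s)+(1+2\eta(s))f(m)\le(1-a\xi+o(1))\,f(x). \tag{4}$$

*Time.* Convexity on $[1,x]$ gives $t(s)\le t(1)+(s/x)\,t(x)$. By (a), both $t^{\sf init}(m)=O(m)$ and $t^{\sf samp}(s)\le t^{\sf samp}(x)$ are $o(t(x))$. Hence

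$$t_{\sf core}(m,s)\le\Big(\frac1{1+b}+o(1)\Big)\,t(x). \tag{5}$$

For large $x$, the pair $(m,s)$ therefore has $\bar R(m,s)\le\xi+f(x)\le\varepsilon$ and running time at most $\rho\,t(x)$. Take $n_0=m$. □

### 5.2 Tradeoffs for the Exact Risk

We now relate (2) to the exact expected risk. We use the classical uniform deviation bound for $k$-means (Linder [2002]), on which the original analysis also rests: there is $\kappa=\kappa(B,d,k)$ such that

$$\mathbf E\sup_{c\in\mathscr C}|R(c)-R_m(c)|\le\kappa/\sqrt m\qquad\text{for all }m. \tag{6}$$

**Proposition 1** (Coreset Risk)**.** *For all $s\le m$,*

$$R_{\sf core}(m,s)\le(1+\eta(s))\,\xi+\kappa/\sqrt m .$$

*In particular, $R_{\sf core}(m,s)\le\bar R(m,s)$ whenever $\xi\eta(s)\sqrt m\ge\kappa$. Also, $f(m)\le\kappa/\sqrt m$.*

*Proof.* Definition 1 and the optimality of $\hat c_m$ give $R_m(\tilde c)\le(1+\eta(s))R_m(c^\star)$. Take expectations, and use $\mathbf E[R_m(c^\star)]=\xi$ and (6). If $\xi\eta(s)\sqrt m\ge\kappa$, the bound is at most $(1+2\eta(s))\xi\le\bar R(m,s)$. The last claim is the case $\tilde c=\hat c_m$, $\eta=0$. □

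This is the standard argument for approximate empirical minimizers (compare Bottou and Bousquet [2008] and, for $k$-means, Liu et al. [2020, Section 3.3]). It replaces Proposition 4 of Lucic et al., a two-sided comparison of $\tilde c$ with $\hat c_m$ of which only one side is needed.

Both propositions justify (2) only when $m$ is at least of order $\eta(s)^{-2}$. The original proof does not check this for its choice of $m$. The next theorem accounts for the requirement, and does not need Condition (c).

**Theorem 2.** *In Theorem 1, replace (c) by*

*(e) $t(x)f(x)^2\to\infty$ as $x\to\infty$ through the integers.*

*Then the conclusion holds for the exact risk, that is, with $t^\star_{\sf core}$ in place of $\bar t^{\,\star}_{\sf core}$.*

*Proof.* Proposition 1 gives $f\to0$, so we may keep $x$ and $s$ as before. Take $m=\lceil4\kappa^2/f(x)^2\rceil$, which is at least $x$ because $f(x)\le\kappa/\sqrt x$. By Proposition 1 and (3),

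$$R_{\sf core}(m,s)\le\xi+\tfrac12f(x)+\tfrac12f(x)\le\varepsilon .$$

By (e), $m=o(t(x))$, which is all that (5) required of $m$. □

**Comparison with the original sizes** Let $(m',s')$ be the sizes in the original proof. They satisfy $s'>x/(1+b)$, so $2\xi\eta(s')\le f(x)$. Their Proposition 4 is established only for

$$m'>\Big(\Big(\frac2{\eta(s')}+1\Big)\frac\kappa\xi\Big)^2\ge\frac{16\kappa^2}{f(x)^2}.$$

So whenever it applies, our sizes satisfy $m\le\lceil m'\rceil$ and $s\le\lceil s'\rceil$. Our pair meets the target whether or not (e) holds. Thus, whenever the original argument is valid for the exact risk, our pair is feasible and at least as fast as theirs rounded up.

**When Condition (e) holds** Lucic et al. apply their theorem with $f(x)=\Theta(x^{-1/2})$. In that case (e) already follows from (d). For a general distribution we have the following bound, proved in the Appendix.

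**Proposition 2** (Estimation Error)**.** *In the setting of Section 2, $\liminf_{m\to\infty}mf(m)\ge\xi$. Hence (e) holds whenever $t(x)/x^2\to\infty$.*

This covers, for instance, the cubic solver in their numerical simulations.

### 5.3 The Role of Convexity

Can $t$ merely be bounded below by a convex super-linear function, as the original statement reads? It cannot, because $t$ may then have long plateaus on which a smaller input saves almost nothing. The Appendix gives an example.

**Proposition 3** (Plateaus)**.** *There is an instance satisfying all hypotheses of Theorem 1 except the convexity of $t$, with $t(y)\ge y^2$, that has the following property. Along a sequence of targets $\varepsilon\downarrow\xi$, every pair $(m,s)$ that meets the target is strictly slower than the optimal subsampler. This holds for both $\bar R$ and $R_{\sf core}$.*

Our proof does give something without convexity. Since $t(x)/x\to\infty$, infinitely many integers $x$ satisfy $t(j)/j\le t(x)/x$ for all integers $j\le x$. For these $x$ we have $t(s)\le(s/x)t(x)$, so (5) holds. If $f$ is strictly decreasing, both theorems therefore remain true along the corresponding targets $\varepsilon=\xi+f(x)$.

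## 6 CONCLUSIONS

The advantage of coresets comes from a separation of scales. A super-linear solver leaves time to read far more data than the subsampler uses. Only the summarization error then matters, and Condition (b) lets the solver's input shrink by a factor of $1+b$.

This proves the theorem of Lucic et al. under the conventions of their proof, and for the exact risk under (e). One case is settled neither here nor in the original: the exact risk under (a)–(d) when (e) fails. By Proposition 2, it can arise only for solvers that are not super-quadratic.

## Appendix

Neither result below is used in the proofs of Theorems 1 and 2.

### Proof of Proposition 2 [Estimation Error]

The ingredients are classical: the centroid and no-ties properties of optimal centers (Graf and Luschgy [2000, Section 4]), and the empirical process method of Pollard [1982].

Let $\mathbf P_m$ be the empirical measure and $\mathbb G_m=\sqrt m(\mathbf P_m-\mathbf P)$. Write $Qg$ for $\int g\,dQ$. We use two textbook facts.

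1. The indicators of open or closed half-spaces form a Donsker class. Sums and products of uniformly bounded Donsker classes are Donsker (van der Vaart and Wellner [1996, Sections 2.5, 2.6 and 2.10]).
2. If random functions $g_m$ lie in a $\mathbf P$-Donsker class, $g\in L^2(\mathbf P)$, and $\mathbf P(g_m-g)^2\to0$ in probability, then $\mathbb G_m(g_m-g)\to0$ in probability (van der Vaart [1998, Lemma 19.24]).

**Translating the centers** Let $Q$ be a distribution on the ball, with risk $R_Q$. Assign each point $z$ measurably to a nearest center of $c$, and let $r(z)$ be $z$ minus that center. Translating all centers by $v=Qr$ gives risk at most $Q\|r-v\|^2=R_Q(c)-\|v\|^2$. Projecting them back onto the ball cannot increase this. Hence

$$R_Q(c)-\min_{\mathscr C}R_Q\ge\|Qr\|^2. \tag{7}$$

Let $r_c$ be the residual when ties go to the lexicographically first center. With $Q=\mathbf P_m$, inequality (7) gives $\mathbf P_mr_{\hat c_m}=0$. With $Q=\mathbf P$, it then gives

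$$m\,(R(\hat c_m)-\xi)\ge\|\mathbb G_mr_{\hat c_m}\|^2. \tag{8}$$

**Convergence of the residuals** By (7), $\mathbf Pr=0$ for every nearest-center assignment to $c^\star$. Let $A$ be the set on which two distinct centers $u,u'\in c^\star$ are both nearest. Assigning all of $A$ to $u'$ instead of $u$ changes $\mathbf Pr$ by $\mathbf P(A)(u-u')$, so $\mathbf P(A)=0$.

Consequently $r_c\to r_{c^\star}$ almost everywhere as $c\to c^\star$ in the Hausdorff metric. By boundedness, the convergence also holds in $L^2(\mathbf P)$.

Since $f(m)\to0$, we have $R(\hat c_m)\to\xi$ in probability. The space $\mathscr C$ is compact, and $R$ is continuous with a unique minimizer, so $\hat c_m\to c^\star$ in probability. Therefore $\mathbf P\|r_{\hat c_m}-r_{c^\star}\|^2\to0$ in probability.

**Passing to the limit** We have $r_c(z)=z-\sum_{u\in c}u\,\mathbf 1\{z\in V_u\}$, where each cell $V_u$ is an intersection of at most $k-1$ half-spaces. By Fact 1, each coordinate of $r_c$ ranges over a Donsker class.

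By Fact 2 and the central limit theorem, $\mathbb G_mr_{\hat c_m}$ converges in law to a centered Gaussian vector $W$ with the covariance of $r_{c^\star}(X)$. Since $\mathbf Pr_{c^\star}=0$, we have $\mathbf E\|W\|^2=\xi$. Taking expectations in (8) and applying Fatou's lemma for convergence in law gives $\liminf mf(m)\ge\xi$.

Finally, $t(x)f(x)^2=(t(x)/x^2)(xf(x))^2$, which proves the second claim. □

### Proof of Proposition 3 [Plateaus]

**The distribution** Let $d=k=1$ and $B=2$, and let $\mathbf P$ be uniform on $\{-1,1\}$. With $\bar X$ the mean of the first $m$ points and $V=1-\bar X^2$,

$$R(c)=1+c^2,\qquad R_m(c)=V+(c-\bar X)^2 .$$

Thus $\xi=1$ and $f(y)=1/y$, which satisfies (c).

**The coreset** Let $\eta(y)=1/(8y)$, so that (b) holds with $a=1/2$ and $b=1$. The summary consists of $s$ equally weighted copies of the point $\bar X+\sigma\sqrt{\eta(s)V}\in[-2,2]$, where $\sigma$ is an independent uniform sign. The solver returns this point, and Definition 1 holds with equality. Moreover,

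$$R_{\sf core}(m,s)=1+\frac1m+\eta(s)\Big(1-\frac1m\Big).$$

Both $R_{\sf core}(m,s)$ and $\bar R(m,s)$ are therefore at least $1+\max\{1/m,\eta(s)\}$.

**The running times** Let $t^{\sf init}(y)=t^{\sf samp}(y)=y$. For integers $y\ge1$, let $t(y)=y+N(y)^2$, where $N(y)$ is the least power of ten that is at least $y$. Interpolate linearly between integers. Then $t$ is continuous and strictly increasing, $t(y)\ge y^2$, and (a) holds.

**The comparison** Take $x=10^j$ with $j\ge1$, and $\varepsilon=1+1/x$. The optimal subsampler takes time $t(x)=x+x^2$. A pair $(m,s)$ that meets the target must have $m\ge x$ and $s\ge x/8>x/10$, so that $N(s)\ge x$. Hence

$$t_{\sf core}(m,s)=N(s)^2+m+2s>x^2+x=t(x),$$

however large $n$ is. □
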